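# Multi-sensor State Estimation over Lossy Channels using a Universal One-State Coder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of a linear Gaussian system whose sensors send real-valued packets over lossy links. Existing scalar linear codes approach the best possible stability condition using a window that depends on the system and a period that tends to infinity. We show that one fixed coder attains this condition exactly. Each sensor multiplies its measurements by square waves of irrational frequency, feeds their sum to a first-order filter, and sends the scalar output. The coder stores one number and knows neither the system nor the channel. We assume stationary losses with a bound on conditional outage probabilities, which covers all stationary finite-state hidden Markov channels. We prove that a given moment of the minimum mean-square error (MMSE) covariance is bounded under this coder if and only if it is bounded under some causal coder, possibly nonlinear and of any dimension. The condition is explicit and has no gap. No coder with a fixed finite window, and no stable periodic linear coder with scalar output, has this property.

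**Keywords:** Kalman filtering, packet loss, multiple sensors, universal coding.

## 1 Introduction

We consider an unstable linear system monitored by several sensors, each of which sees part of the state. The sensors report to a central estimator over links that drop packets, and they may encode their measurements first. We ask how simple the encoding can be if the estimator is to tolerate as much loss as possible.

For a single sensor sending raw measurements, a critical loss probability was shown to exist in [2]. It was computed for non-degenerate systems in [3] and for general systems in [4]. General loss models were treated in [5]. The obstruction identified in [4] is a group of eigenvalues whose ratios are roots of unity, which can make a positive fraction of the packets useless. For continuous-time plants it is removed in [4] by nonuniform sampling, and time-varying filtering at the sensor is also suggested there.

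Processing at the sensor raises the tolerable loss. A sensor may send its local state estimate [6], which requires the model and a vector packet. Alternatively, it may send a linear combination of recent measurements [7, 8]. For several sensors, Gupta, Martins and Baras [9] found the limit over all causal encoders. They treat two sensors with independent or Markov losses, indicate the extension to more sensors, and attain the limit with model-based encoders and vector packets. For independent links with arrival rates $p_i$, the limit reads

$$\max_{\mathcal L}\ \rho_{\mathcal L}^{2}\prod_{i\notin\mathcal L}(1-p_i)<1,$$

where $\rho_{\mathcal L}$ is the spectral radius of the dynamics that the sensors in $\mathcal L$ cannot observe.

The closest work is that of Sui, Marelli, Sun and Fu [1], who approach this limit with packets that can be scalar. Their coder combines the last $L$ measurements using pseudo-random real weights of period $P$. Their main theorem assumes independent Bernoulli links. It requires $L$ to be at least the size of the largest group of eigenvalues with root-of-unity ratios, which can equal the order of the system. The resulting condition excludes the boundary case, and in general reaches the limit only as $P\to\infty$.

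We improve this theorem as follows. (1) We give an explicit scalar coder with one state and weights $\pm1$ that attains the limit exactly. The same coder serves all systems of all orders. (2) We prove this for every positive moment of the error covariance, with the boundary case included. The losses may be correlated across time and sensors, subject to Assumption 2, and the packets may be noisy. (3) We show that neither a fixed finite window nor a stable periodic linear scalar coder can replace ours. The form of the limit is due to [9], and no causal coder can exceed it. What is new is that a single coder of this simplicity reaches it.

Section 2 gives the model and the coder, and Section 3 the estimator. Section 4 contains the main theorem. Section 5 compares our coder with finite-window and periodic ones, Section 6 gives examples, and Section 7 concludes. The longer proofs are in the appendices.

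**Notation 1.** We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the operator norm, $\rho(\cdot)$ for the spectral radius, and $a_+=\max(a,0)$. The identity matrix is $\mathrm{Id}$. Intervals of time indices contain integers only.

## 2 Problem statement

The state $x_t\in\mathbb R^n$ and the measurements $y_t^i\in\mathbb R^{m_i}$, $i=1,\dots,I$, satisfy

$$x_{t+1}=Ax_t+w_t,\qquad y^i_t=C^ix_t+v^i_t,\qquad t\ge t_0. \tag{1}$$

Here $x_{t_0}\sim\mathcal N(0,P_{t_0})$, and $w_t\sim\mathcal N(0,Q)$ and $v^i_t\sim\mathcal N(0,R^i)$ are white, with $Q\ge0$ and $R^i>0$. We stack the $C^i$ into $C$ and the $v_t^i$ into $v_t$, and put $R=\mathrm{diag}(R^1,\dots,R^I)$.

Sensor $i$ sends a packet $z_t^i$, and the estimator receives $\gamma_t^i(z^i_t+\eta^i_t)$. The variable $\gamma^i_t\in\{0,1\}$ indicates delivery. The channel noise $\eta_t^i\sim\mathcal N(0,\sigma^2\mathrm{Id})$ is white, and $\sigma=0$ is allowed. The initial state, the noise sequences and the process $\gamma_t=(\gamma_t^1,\dots,\gamma_t^I)$ are mutually independent.

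For $\mathcal L\subseteq\{1,\dots,I\}$, call slot $t$ *$\mathcal L$-silent* if $\gamma^i_t=0$ for all $i\notin\mathcal L$. Let $\pi_{\mathcal L}(T)$ be the probability that all slots in $[0,T)$ are $\mathcal L$-silent. It equals one when $\mathcal L$ contains every sensor.

**Assumption 2.** The process $(\gamma_t)_{t\in\mathbb Z}$ is stationary, and there is $\kappa\ge1$ such that, for all $\mathcal L$ and $T$, almost surely

$$\mathbb P\big(\text{all slots in }[0,T)\text{ are }\mathcal L\text{-silent}\ \big|\ \gamma_s,\ s<0\big)\le\kappa\,\pi_{\mathcal L}(T).$$

A *causal coder* is any rule by which $z_t^i$ is a measurable function of $t$, of $y^i_{t_0},\dots,y^i_t$, and of $\gamma_{t_0},\dots,\gamma_t$. Its packets may have any dimension, and it may use the model. Coders with acknowledgments are included.

We now define our coder. Fix an irrational $\alpha$ and a real $\beta$ with $0<|\beta|<1$, for example $\alpha=\sqrt2$ and $\beta=1/2$. Let $h_m(\phi)\in\{\pm1\}^m$ have entries

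$$[h_m(\phi)]_j=(-1)^{\lfloor\phi+j/m\rfloor},\qquad j=1,\dots,m.$$

Sensor $i$ sends the scalar

$$z^i_t=\beta z^i_{t-1}+h_{m_i}(\alpha t)^\top y^i_t,\qquad z^i_{t_0-1}=0. \tag{2}$$

**Remark 3.** Besides a clock, the sensor keeps only its previous packet. With $\beta=1/2$, an update consists of one halving and $m_i$ additions or subtractions. It uses no acknowledgments.

Let $\mathcal F_t$ be generated by $\gamma_s$ and the received packets for $t_0\le s<t$. The MMSE estimate is $\hat x_t=\mathbb E[x_t\mid\mathcal F_t]$, and its error covariance is $P_t=\mathrm{Cov}(x_t\mid\mathcal F_t)$.

**Definition 4.** For $r>0$, the estimator is *$r$-stable* if

$$\sup_{t_0\in\mathbb Z,\ P_{t_0}\ge0}\ \limsup_{t\to\infty}\ \mathbb E\|P_t\|^r<\infty.$$

Since $\|\mathbb EP_t\|\le\mathbb E\|P_t\|\le n\|\mathbb EP_t\|$, the case $r=1$ is the notion of stability used in [1].

## 3 The MMSE estimator

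Under (2), the estimator is a Kalman filter of order $n+I$. The one in [1] has order $n+L\sum_im_i$.

Let $u_t$ stack $x_t,z_t^1,\dots,z_t^I$, and let $o_t$ stack the received packets. Put $H_t=\mathrm{diag}\big(h_{m_1}(\alpha t)^\top,\dots,h_{m_I}(\alpha t)^\top\big)$, $\Gamma_t=\mathrm{diag}(\gamma_t)$, $D_t=[0\ \ \Gamma_t]$, and

$$\bar A_t=\begin{bmatrix}A&0\\H_{t+1}CA&\beta\,\mathrm{Id}\end{bmatrix},\qquad
\Lambda_t(X)=\begin{bmatrix}X&XC^\top H_t^\top\\H_tCX&H_t(CXC^\top+R)H_t^\top\end{bmatrix}.$$

Then $u_{t+1}-\bar A_tu_t$ is white with covariance $\Lambda_{t+1}(Q)$, and $o_t=D_tu_t+\Gamma_t\eta_t$. Starting from $\hat u_{t_0}=0$ and $\Sigma_{t_0}=\Lambda_{t_0}(P_{t_0})$, the filter is

$$\begin{aligned}
K_t&=\Sigma_tD_t^\top(D_t\Sigma_tD_t^\top+\sigma^2\Gamma_t)^\dagger,\\
\hat u_{t+1}&=\bar A_t\big(\hat u_t+K_t(o_t-D_t\hat u_t)\big),\\
\Sigma_{t+1}&=\bar A_t(\Sigma_t-K_tD_t\Sigma_t)\bar A_t^\top+\Lambda_{t+1}(Q).
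\end{aligned}$$

The leading blocks of $\hat u_t$ and $\Sigma_t$ are $\hat x_t$ and $P_t$.

## 4 Stability analysis

Section 4.1 gives the stability condition and shows that no causal coder improves it. Section 4.2 puts it in a form that is easy to evaluate.

### 4.1 Necessary and sufficient condition

For a set $\mathcal L$ of sensors, let

$$\mathcal N_{\mathcal L}=\{\xi\in\mathbb C^n:\ C^iA^k\xi=0\text{ for all }i\in\mathcal L,\ k\ge0\}.$$

Let $\rho_{\mathcal L}$ be the spectral radius of $A$ on this invariant subspace, with $\rho_{\mathcal L}=0$ if $\mathcal N_{\mathcal L}=\{0\}$. Put $\mathbb L=\{\mathcal L:\rho_{\mathcal L}\ge1\}$.

By Assumption 2, the sequence $\kappa\pi_{\mathcal L}(T)$ is submultiplicative. Fekete's lemma then shows that the following limit exists and satisfies the stated bound:

$$\Phi_{\mathcal L}=\lim_{T\to\infty}\pi_{\mathcal L}(T)^{1/T},\qquad \pi_{\mathcal L}(T)\ge\Phi_{\mathcal L}^T/\kappa\quad\text{for all }T\ge1. \tag{3}$$

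Our first lemma is the key property of the coder. It will imply that any fixed positive fraction of the packets in a long enough frame reveals all the unstable dynamics that the sensor can observe. A property of this kind is known for nonuniform sampling [10].

**Lemma 5.** Let $B\in\mathbb C^{d\times d}$ have all its eigenvalues of modulus greater than one, let $G\in\mathbb C^{m\times d}$ with $(B,G)$ observable, and let $\alpha$ be irrational. Define

$$S_k(\phi,\xi)=\sum_{l=0}^kh_m(\phi+\alpha l)^\top GB^l\xi. \tag{4}$$

For every $\epsilon>0$ there is $W_\epsilon$ such that, for all $W\ge W_\epsilon$, $\phi\in\mathbb R$ and $\xi\ne0$, each value occurs fewer than $\epsilon W$ times among $S_0(\phi,\xi),\dots,S_{W-1}(\phi,\xi)$.

*Proof.* See Appendix A. ∎

We next turn this into a bound on $P_t$ that needs no assumption on the channel. Given $t$, $W$ and $\epsilon$, call $[t-kW,\,t-(k-1)W)$ the $k$-th *frame*, $k\ge1$. A frame is *good* for sensor $i$ if $\gamma^i_s=1$ in at least $\epsilon W$ of its slots. Let $T_i=kW$ for the least $k$ whose frame is good for sensor $i$, with $T_i=\infty$ if there is none. Put

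$$T_{\mathcal L}=\min_{i\notin\mathcal L}T_i,\qquad T_*=\max_{\mathcal L\in\mathbb L}T_{\mathcal L},$$

with $T_*=0$ if $\mathbb L$ is empty.

**Lemma 6.** Let $(A,C)$ be detectable, let the sensors use (2), and let $\epsilon\in(0,1)$. There are $W$, $K$ and $\theta\in(0,1)$ such that, for all $t>t_0$, all $P_{t_0}$ and every loss sequence with $T_*<\infty$,

$$\|P_t\|\le K\Big(1+\theta^{(t-t_0-T_*)_+}\|P_{t_0}\|\Big)\Big(1+\sum_{\mathcal L\in\mathbb L}T_{\mathcal L}^K\rho_{\mathcal L}^{2T_{\mathcal L}}\Big). \tag{5}$$

*Proof.* See Appendix B. ∎

For lower bounds we use a side-information argument, in the spirit of [9]. Fix a loss pattern on $[t_0,t)$. Call a real pair $(\xi,(e_s)_{t_0\le s<t})$ *hidden* if, for every real $\vartheta$ and every realization, adding $\vartheta\xi$ to $x_{t_0}$ and $\vartheta e_s$ to each $v_s$ leaves all packets received before $t$ unchanged. A complex pair is hidden if its real and imaginary parts are.

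**Lemma 7.** For any causal coder, any $P_{t_0}>0$ and any hidden pair with $\xi\neq0$, almost surely on the given loss pattern,

$$\|P_t\|\ge\frac{|A^{t-t_0}\xi|^2}{\xi^*P_{t_0}^{-1}\xi+\sum_se_s^*R^{-1}e_s}. \tag{6}$$

*Proof.* Take a real pair first, and call the denominator $\Delta$. Whitening shows that the Gaussian vector $(x_{t_0},(v_s))$ equals $\vartheta\,(\xi,(e_s))+Y$, where $\vartheta\sim\mathcal N(0,1/\Delta)$ is independent of $Y$. The received packets are functions of $Y$, $w$ and $\eta$. Also, $x_t-\vartheta A^{t-t_0}\xi$ is a function of $Y$ and $w$. Hence, given $Y$, $w$, $\eta$ and the losses, $x_t$ has covariance $(A^{t-t_0}\xi)(A^{t-t_0}\xi)^\top/\Delta$. By the law of total covariance, $P_t$ is at least this matrix.

For a complex pair, the numerator and denominator of (6) are the sums of those of the real and imaginary parts. One of the two parts therefore gives a ratio at least as large. ∎

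The main result follows.

**Theorem 8.** Let Assumption 2 hold. Let $\alpha$ be irrational, $0<|\beta|<1$ and $r>0$. The following are equivalent.

(a) The MMSE estimator is $r$-stable under the coder (2).

(b) The MMSE estimator is $r$-stable under some causal coder.

(c) The system and channel satisfy

$$\max_{\mathcal L\subseteq\{1,\dots,I\}}\rho_{\mathcal L}^{2r}\,\Phi_{\mathcal L}<1. \tag{7}$$

Moreover, suppose that $\rho_{\mathcal L}^{2r}\Phi_{\mathcal L}\ge1$ for some $\mathcal L$ with $\rho_{\mathcal L}>1$. Then $\mathbb E\|P_t\|^r$ grows at least linearly in $t$, for every causal coder and every $P_{t_0}>0$.

*Proof.* See Appendix C. ∎

**Remark 9.** For $\mathcal L=\{1,\dots,I\}$, the inequality in (7) says that $(A,C)$ is detectable. The theorem concerns boundedness only. It does not say that (2) minimizes the error, and the constants in (5) depend on the system and on $\alpha$ and $\beta$.

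**Remark 10.** For a given system and channel satisfying (7), $\alpha$ need not be implemented exactly. Once $W$ is fixed, the proof uses $\alpha$ only through the set of sign patterns $(h_{m_i}(\phi+\alpha l))_{0\le l<W}$, $\phi\in\mathbb R$. The pattern changes at the points $\phi=k-\alpha l-j/m_i$, $k\in\mathbb Z$. For irrational $\alpha$ these points are distinct, so they keep their order when $\alpha$ is perturbed slightly. The set of patterns is then unchanged. Thus every sufficiently close $\alpha'$, rational or not, also gives $r$-stability.

### 4.2 An explicit form of the condition

In a *stationary hidden Markov channel*, a stationary finite-state chain has transition matrix $\Theta$ and marginal distribution $\varpi$ with positive entries. Given the chain, the vectors $\gamma_t$ are independent, each with a law determined by the current state. Let $D_{\mathcal L}$ be the diagonal matrix of the probabilities that a slot is $\mathcal L$-silent in each state. For an eigenvector $\xi$ of $A$, let $\mathcal L(\xi)=\{i:C^i\xi=0\}$.

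**Corollary 11.** Over a stationary hidden Markov channel, the estimator using (2) is $r$-stable if and only if

$$|\lambda|^{2r}\rho\big(D_{\mathcal L(\xi)}\Theta\big)<1$$

for every eigenpair $(\lambda,\xi)$ of $A$ with $|\lambda|\ge1$. For independent Bernoulli links, this reads $|\lambda|^{2r}\prod_{i:\,C^i\xi\ne0}(1-p_i)<1$.

*Proof.* We have $\pi_{\mathcal L}(T)=\varpi^\top(D_{\mathcal L}\Theta)^T\mathbf 1$. Conditioning on the past replaces $\varpi$ by another probability vector, so Assumption 2 holds with $\kappa=1/\min_k\varpi_k$. Gelfand's formula gives $\Phi_{\mathcal L}=\rho(D_{\mathcal L}\Theta)$.

Every eigenpair satisfies $|\lambda|\le\rho_{\mathcal L(\xi)}$, so (7) implies the stated inequalities. Conversely, for $\mathcal L\in\mathbb L$, the space $\mathcal N_{\mathcal L}$ contains an eigenvector $\xi$ with $|\lambda|=\rho_{\mathcal L}$. Then $\mathcal L\subseteq\mathcal L(\xi)$, and hence $\Phi_{\mathcal L}\le\Phi_{\mathcal L(\xi)}$. Sets outside $\mathbb L$ satisfy the inequality in (7) automatically. ∎

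If every eigenvalue has geometric multiplicity one, there are at most $n$ inequalities to check.

## 5 Comparison with finite-window and periodic coders

The coder (2) is recursive and aperiodic. We show that both features are needed.

Consider one sensor with independent losses of probability $q\in(0,1)$, and the system

$$A=aJ,\qquad C=[1\ \ 0\ \cdots\ 0],\qquad a>1, \tag{8}$$

where $J$ is the cyclic permutation matrix of order $n\ge2$. This system is observable. By Theorem 8, the estimator using (2) is $1$-stable exactly when $a^2q<1$.

A coder has *window $L$* if $z_t$ is a function of $t$ and $y_{t-L+1},\dots,y_t$ only. It may be nonlinear and of any dimension. A *stable periodic linear scalar coder* has the form

$$g_t=E_tg_{t-1}+b_ty_t,\qquad z_t=c_t^\top g_t,\qquad g_{t_0-1}=0,$$

with a state $g_t$ of any finite dimension, $P$-periodic coefficients, and $\rho(E_{P-1}\cdots E_0)<1$. This class contains the scalar coders of [1].

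**Proposition 12.** For the system (8), the MMSE estimator is not $1$-stable in either of the following cases.

(i) The coder has window $L\le n$, and $a^2q^{L/n}\ge1$.

(ii) The coder is a stable periodic linear scalar coder, and $a^2q^{1-(n-1)/M}>1$, where $M=\mathrm{lcm}(P,n)$.

*Proof.* See Appendix D. ∎

The exponent in (ii) agrees with the one in [1] for finite windows. The proposition shows that recursion does not remove it.

For any fixed $L$, choosing $n>L$ in (i) gives loss probabilities at which every coder with window $L$ fails and (2) succeeds. Part (ii) does the same for each stable periodic linear scalar coder. In particular, (2) loses its universality if $\beta=0$ or if $\alpha$ is rational. The case $L=1$ shows that a universal coder cannot do without memory.

## 6 Examples

Take (8) with $n=8$ and $a=\sqrt2$. Theorem 8 and Proposition 12 give the following values for $1$-stability.

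| Coder | Critical loss probability |
|---|---|
| Raw measurements | at most $2^{-8}\approx0.004$ |
| Any coder with window 2 | at most $2^{-4}\approx0.063$ |
| Any coder with window 4 | at most $0.25$ |
| Stable linear scalar coder, period 16 | at most $2^{-16/9}\approx0.292$ |
| Stable linear scalar coder, period 64 | at most $2^{-64/57}\approx0.459$ |
| Coder (2) | exactly $0.5$ |
| Best causal coder | exactly $0.5$ |

A coder with window 2 stores as much as (2) does, yet tolerates at most one eighth of the loss probability.

Next take the four-sensor system of [1, Section 6]. Its eigenvalues are $2$, $-2$, $1.5$ and $1$, with eigenvectors $(1,0,0,0)$, $(1,1,0,0)$, $(1,-1,1,0)$ and $(1,1,0,1)$. The sensors are

$$C^1=[1,1,1,1],\quad C^2=[1,-1,1,1],\quad C^3=[1,1,1,-1],\quad C^4=[1,-1,1,-1].$$

Sensors 2 and 4 annihilate the second eigenvector, and all other products $C^i\xi$ are nonzero. For $r=1$, condition (7) therefore reduces to $4\Phi_{\{2,4\}}<1$.

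If links 1 and 3 fail together, according to a two-state Markov chain that remains in the failed state with probability $b$, the condition is $b<1/4$. For independent links with a common arrival rate $p$, it is $p>1/2$. Stability at $p=0.4$ is reported in [1], where every mode is treated as observable from every sensor. Theorem 8 shows that no causal coder is stable at that rate.

## 7 Conclusion

We showed that square-wave modulation at an irrational frequency, followed by a first-order filter, gives the same moment stability region as the best causal coder. This holds for every system (1) and every channel satisfying Assumption 2. The coder sends one scalar, stores one scalar, and needs no model. Fixed finite windows and stable periodic linear scalar coders cannot do the same. How close its error covariance comes to the optimum inside the stability region remains open.

## Appendix A. Proof of Lemma 5

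Write $h=h_m$. Call a set $E$ of nonnegative integers *flat* for $(\phi,\xi)$ if $k\mapsto S_k(\phi,\xi)$ is constant on $E$. We must show that flat subsets of $[0,W)$ have $o(W)$ elements, uniformly in $\phi$ and $\xi\ne0$. Note that if $E\subset[s,\infty)$ is flat for $(\phi,\xi)$, then $E-s$ is flat for $(\phi+\alpha s,B^s\xi)$.

Choose $N\ge1$ such that every root of unity that is a ratio of two eigenvalues of $B$ is an $N$-th root of unity. Then

$$\text{every eigenvector of }B^k,\ k\ge1,\text{ is an eigenvector of }B^N. \tag{A.1}$$

Indeed, for $\mu\ne0$ the polynomial $x^k-\mu$ has simple roots, so $\ker(B^k-\mu)=\bigoplus_{\lambda^k=\mu}\ker(B-\lambda)$. The eigenvalues of $B$ in this sum have the same $N$-th power.

Let $\mathcal E$ be the compact set of unit eigenvectors of $B^N$. Define

$$Z(\psi,\xi)=\sum_{l\ge0}h(\psi-\alpha l)^\top GB^{-l}\xi.$$

This is linear in $\xi$, and $|Z(\psi,\xi)|\le K_0|\xi|$ for a constant $K_0$. Since $h(\psi+1)=-h(\psi)$, the modulus $|Z|$ is $1$-periodic in $\psi$. Also,

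$$Z(\phi+\alpha k,B^k\xi)=S_k(\phi,\xi)+Z(\phi-\alpha,B^{-1}\xi). \tag{A.2}$$

We use Weyl's theorem [11] in the following form. If $\alpha'$ is irrational and $X\subset\mathbb R/\mathbb Z$ is a finite union of arcs of total length $\ell_X$, then $\psi+\alpha'u\in X$ for $\ell_XU+o(U)$ values of $u\in[0,U)$, uniformly in $\psi$.

**Step 1: $Z$ is rarely small.** Fix $\epsilon\in(0,1)$. We claim that there are $\delta>0$ and finitely many sets $X\subset\mathbb R/\mathbb Z$, each a finite union of arcs of total length at most $\epsilon$, with the following property. For every $\zeta\in\mathcal E$, one of these sets contains $\{\psi:|Z(\psi,\zeta)|\le\delta\}$.

First fix $\zeta\in\mathcal E$, with $B^N\zeta=\mu\zeta$, and put $\varrho=|\mu|^{-1/N}<1$. Let $g_{l,j}$ be the $j$-th entry of $GB^{-l}\zeta$. The numbers $|g_{l,j}|\varrho^{-l}$ are $N$-periodic in $l\in\mathbb Z$, and by observability they are not all zero. Hence there are $0<c_1\le c_2$ such that

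$$c_1\varrho^l\le|g_{l,j}|\le c_2\varrho^l\qquad\text{whenever }g_{l,j}\ne0.$$

Choose an integer $\ell\ge1$ with $c_2\varrho^\ell/(1-\varrho^\ell)\le c_1/2$. Consider the numbers $\alpha l-j/m$ for integer pairs $(l,j)\ne(0,0)$ with $|l|<\ell$ and $|j|<m$. None is an integer, because $\alpha$ is irrational. Choose an integer $n_0\ge2$ such that all of them are at distance more than $1/n_0$ from $\mathbb Z$.

Let $\epsilon/n_0\le\psi'-\psi\le1/n_0$. Call $(l,j)$, with $l\ge0$ and $1\le j\le m$, a *jump* if $\alpha l-j/m\in(\psi,\psi']+\mathbb Z$. These are exactly the pairs for which the $j$-th entries of $h(\psi'-\alpha l)$ and $h(\psi-\alpha l)$ differ. Therefore

$$Z(\psi',\zeta)-Z(\psi,\zeta)=\sum_{\text{jumps }(l,j)}\pm2g_{l,j}.$$

By the choice of $n_0$, the indices $l$ of two distinct jumps differ by at least $\ell$.

Pick $l_0\ge0$ and $j_0$ with $g_{l_0,j_0}\ne0$. Then $g_{l_0+Nu,j_0}\ne0$ for all $u\ge0$, and the points $\alpha(l_0+Nu)-j_0/m$ are dense modulo one. Finitely many of them meet every arc of length $\epsilon/n_0$. So there is $l_*$, independent of $\psi$ and $\psi'$, such that the first jump with a nonzero coefficient has index $l_1\le l_*$. This jump dominates all later ones:

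$$|Z(\psi',\zeta)-Z(\psi,\zeta)|\ge2\varrho^{l_1}\Big(c_1-\frac{c_2\varrho^\ell}{1-\varrho^\ell}\Big)\ge c_1\varrho^{l_*}=:3\delta_\zeta.$$

Consequently, $\{\psi:|Z(\psi,\zeta)|\le\delta_\zeta\}$ meets each interval $[k/n_0,(k+1)/n_0]$ in a set of diameter at most $\epsilon/n_0$. Modulo one, it lies in a union $X_\zeta$ of $n_0$ arcs of total length at most $\epsilon$.

If $|\zeta'-\zeta|<\delta_\zeta/(2K_0)$, then $\{\psi:|Z(\psi,\zeta')|\le\delta_\zeta/2\}\subset X_\zeta$. A finite cover of $\mathcal E$ by such neighborhoods proves the claim.

**Step 2: the lemma holds for eigenvectors of $B^N$.** Let $B^N\xi=\mu\xi$ with $\xi\ne0$, and let $E\subset[0,W)$ be flat for $(\phi,\xi)$. Consider a residue class modulo $N$ that meets $E$, and let $k_0$ be the least element of $E$ in it. Put $\zeta=B^{k_0}\xi/|B^{k_0}\xi|\in\mathcal E$. For $k=k_0+Nu\in E$, identity (A.2) gives

$$\mu^uZ(\phi+\alpha k,\zeta)=Z(\phi+\alpha k_0,\zeta).$$

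Thus $|Z(\phi+\alpha k,\zeta)|\le K_0|\mu|^{-u}\le\delta$ for $u\ge u_0$. Here $u_0$ can be chosen independently of $\xi$, since $B^N$ has finitely many eigenvalues.

For these $u$, the point $\phi+\alpha k_0+N\alpha u$ lies in the set $X$ that Step 1 assigns to $\zeta$. By Weyl's theorem, the class contains at most $\epsilon W/N+o(W)$ elements of $E$. Summing over the classes gives $|E|\le\epsilon W+o(W)$, uniformly in $\phi$ and $\xi$. Since $\epsilon$ is arbitrary, $|E|=o(W)$.

**Step 3: orbits rarely visit a subspace without eigenvectors.** This step is a linear instance of the induction used for the weak dynamical Mordell–Lang theorem [12]. Let $D$ be a positive power of $B$, and let $V\subset\mathbb C^d$ be a subspace containing no eigenvector of $B^N$. We claim that

$$f_V(U):=\sup_{\xi\ne0}\big|\{0\le u<U:D^u\xi\in V\}\big|=o(U).$$

We use induction on $\dim V$. The case $V=\{0\}$ is clear. Otherwise, $V_k=V\cap D^{-k}V$ is a proper subspace of $V$ for each $k\ge1$. If it were not, $V$ would be $D^k$-invariant and would contain an eigenvector of $D^k$, contrary to (A.1).

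Fix $k_1\ge1$. A visit to $V$ that is followed by another within $k_1$ steps is a visit to some $V_k$ with $k\le k_1$. The remaining visits are more than $k_1$ steps apart. Hence

$$f_V(U)\le\frac U{k_1}+1+\sum_{k=1}^{k_1}f_{V_k}(U)=\frac U{k_1}+o(U).$$

Since $k_1$ is arbitrary, the claim follows.

**Step 4: general $\xi$.** Fix $\epsilon>0$. By Step 2, choose $W_0$ such that no $E'\subset[0,W_0)$ with $|E'|\ge\epsilon W_0$ is flat for any $\psi$ and any eigenvector of $B^N$. For such $E'$, the set

$$V(\psi,E')=\{\zeta\in\mathbb C^d:\ E'\text{ is flat for }(\psi,\zeta)\}$$

is a subspace containing no eigenvector of $B^N$. It depends on $\psi$ only through the signs $h(\psi+\alpha l)$, $0\le l<W_0$. So there are only finitely many such subspaces.

Now let $E\subset[0,W)$ be flat for $(\phi,\xi)$, with $\xi\ne0$. Cover $[0,W)$ by the blocks $[uW_0,(u+1)W_0)$. If block $u$ contains at least $\epsilon W_0$ elements of $E$, then $B^{uW_0}\xi$ lies in one of the subspaces above. By Step 3 with $D=B^{W_0}$, there are $o(W)$ such blocks, uniformly in $\phi$ and $\xi$. The other blocks contain at most $\epsilon(W+W_0)$ elements of $E$ in total. Since $\epsilon$ is arbitrary, the lemma follows. ∎

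## Appendix B. Proof of Lemma 6

Fix the loss sequence, and write $\|\cdot\|_2$ for the root mean square over the Gaussian variables. Since $\|P_t\|\le\mathrm{tr}\,P_t$, it suffices to construct an estimate of $x_t$ whose mean-square error satisfies (5). The constant $K$ may increase from line to line. It never depends on $t$, $t_0$, $P_{t_0}$ or the losses.

Choose real coordinates in which $A=\mathrm{diag}(F,A')$, where the eigenvalues of $F$ have modulus at least one and $\rho(A')<1$. Split $x_s=(\xi_s,x'_s)$ accordingly, and let $G^i$ be the block of $C^i$ acting on $\xi_s$. Take $\theta\in(\rho(A')^2,1)$, and put

$$\omega^2=1+\theta^{(t-t_0-T_*)_+}\|P_{t_0}\|.$$

Then

$$\|x'_s\|_2\le K\omega\qquad\text{for all }s\ge\max(t_0,t-T_*). \tag{B.1}$$

We estimate $x'_t$ by zero. If $F$ is absent, we are done.

Let $\mathcal U^i$ be the unobservable subspace of $(F,G^i)$, and let $\Pi^i$ be the orthogonal projection onto its orthogonal complement. An $A$-invariant subspace splits along the two blocks of $A$. Hence $\bigcap_{i\in\mathcal L}\mathcal U^i\ne\{0\}$ exactly when $\mathcal L\in\mathbb L$, and in that case $F$ has spectral radius $\rho_{\mathcal L}$ on this intersection.

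**Step 1: decoding a good frame.** The eigenvalues of $B=F/\beta$ have modulus greater than one. The sums (4) formed with $(B,G^i)$, which we denote by $S^i_k$, depend on $\xi$ only modulo $\mathcal U^i$. Apply Lemma 5 to each nontrivial quotient pair, which is observable, and take one $W$ that serves all sensors.

Let $[s,s+W)$ be good for sensor $i$, with $s\ge\max(t_0,t-T_*)$. Let $E\subset[0,W)$ be the set of offsets of its delivered packets. Iterating (1) and (2) gives

$$z^i_{s+k}+\eta^i_{s+k}=\beta^k\big(\beta z^i_{s-1}+S^i_k(\alpha s,\xi_s)\big)+\nu_k,\qquad k\in E.$$

The term $\nu_k$ is a combination, with bounded coefficients, of the noises and the vectors $x'$ within the frame. By (B.1), $\|\nu_k\|_2\le K\omega$.

Consider the linear map

$$(z,\xi)\mapsto\big(\beta^k(\beta z+S^i_k(\alpha s,\xi))\big)_{k\in E}.$$

If it vanishes at $(z,\xi)$, then $S^i_k(\alpha s,\xi)$ is constant on $E$. Since $|E|\ge\epsilon W$, Lemma 5 gives $\xi\in\mathcal U^i$. Thus $\Pi^i\xi$ is a linear function of the value of the map.

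The map is determined by $i$, $E$ and a sign pattern of length $W$, so only finitely many such maps occur. We conclude that the delivered packets yield an estimate of $\Pi^i\xi_s$ with error at most $K\omega$.

**Step 2: combining the sensors.** As in [4, 9], we recover the state in successive pieces. Relabel the sensors so that $T_1\le\dots\le T_I$. Let $\mathcal V_j=\mathcal U^1\cap\dots\cap\mathcal U^j$, with $\mathcal V_0$ the whole space, and let $\Pi_j$ be the orthogonal projection onto $\mathcal V_j$. By detectability, there is a least $j_*$ with $\mathcal V_{j_*}=\{0\}$.

For $1\le j\le j_*$, the set $\mathcal L_j=\{1,\dots,j-1\}$ belongs to $\mathbb L$, and $T_j=T_{\mathcal L_j}\le T_*$. Put

$$\tau_0=0,\qquad\tau_j=\min(T_j,t-t_0),\qquad\xi^{(j)}=\xi_{t-\tau_j}.$$

For $1\le i\le j_*$, we can estimate $\Pi^i\xi^{(i)}$ with error at most $K\omega$. If $T_i\le t-t_0$, this is Step 1. Otherwise $\xi^{(i)}=\xi_{t_0}$ and $\omega^2=1+\|P_{t_0}\|$, so the estimate zero suffices.

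Call a random vector *$j$-recoverable* if the received data yield an estimate of it with error at most $K\omega(1+\tau_j)^K$. Since $\rho(F^{-1})\le1$, we have $\|F^{-k}\|\le K(1+k)^n$. Running (1) backward therefore gives

$$\big\|F^{-(\tau_j-\tau_i)}\xi^{(i)}-\xi^{(j)}\big\|_2\le K(1+\tau_j)^{n+1},\qquad0\le i\le j. \tag{B.2}$$

The space $\mathcal U^i$ is $F^{-1}$-invariant, so $\Pi^iF^{-k}=\Pi^iF^{-k}\Pi^i$. Together with (B.2), this shows that $\Pi^i\xi^{(j)}$ is $j$-recoverable for $1\le i\le j$.

The common kernel of $\Pi^1,\dots,\Pi^j$ is $\mathcal V_j$. Hence $\mathrm{Id}-\Pi_j=\sum_{i\le j}M_i\Pi^i$ for matrices $M_i$ that depend only on $j$ and the ordering of the sensors. It follows that $(\mathrm{Id}-\Pi_j)\xi^{(j)}$ is $j$-recoverable.

Now let $\Delta_j=\tau_j-\tau_{j-1}$, and define

$$d_j=F^{-\Delta_j}\Pi_{j-1}\xi^{(j-1)}-\Pi_j\xi^{(j)}\in\mathcal V_{j-1}.$$

Since $\Pi_0=\mathrm{Id}$ and $\Pi_{j_*}=0$, telescoping gives $\xi_t=\sum_{j=1}^{j_*}F^{\tau_j}d_j$. Moreover,

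$$d_j=\big(F^{-\Delta_j}\xi^{(j-1)}-\xi^{(j)}\big)-F^{-\Delta_j}(\mathrm{Id}-\Pi_{j-1})\xi^{(j-1)}+(\mathrm{Id}-\Pi_j)\xi^{(j)}.$$

The first term is bounded by (B.2), and the other two are $j$-recoverable. So $d_j$ is $j$-recoverable. Projecting its estimate onto $\mathcal V_{j-1}$ does not increase the error. Call the result $\hat d_j$.

On $\mathcal V_{j-1}$, the norm of $F^k$ is at most $K(1+k)^n\rho_{\mathcal L_j}^k$. Using $\tau_j\le T_{\mathcal L_j}$ and $\rho_{\mathcal L_j}\ge1$, we obtain

$$\Big\|\xi_t-\sum_{j=1}^{j_*}F^{\tau_j}\hat d_j\Big\|_2\le K\omega\sum_{j=1}^{j_*}T_{\mathcal L_j}^K\rho_{\mathcal L_j}^{T_{\mathcal L_j}}.$$

Squaring and adding the error from (B.1) proves (5). ∎

## Appendix C. Proof of Theorem 8

Clearly (a) implies (b).

**(c) implies (a).** By Remark 9, $(A,C)$ is detectable. Fix $\mathcal L\in\mathbb L$. Choose $\varphi>\Phi_{\mathcal L}$ with $\rho_{\mathcal L}^{2r}\varphi<1$, and then $K_1\ge1$ with $\kappa\pi_{\mathcal L}(T)\le K_1\varphi^T$ for all $T\ge1$. Choose $u\in(0,1)$, and then $\epsilon\in(0,1)$, small enough that

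$$\chi=u^{-I\epsilon}(\varphi+K_1u)\qquad\text{satisfies}\qquad\rho_{\mathcal L}^{2r}\chi<1.$$

One $\epsilon$ serves all $\mathcal L\in\mathbb L$. Take $W$, $K$ and $\theta$ from Lemma 6 for this $\epsilon$.

Let $T$ be a multiple of $W$. If $T_{\mathcal L}>T$, then each sensor outside $\mathcal L$ delivers fewer than $\epsilon T$ packets in $[t-T,t)$. Hence at most $I\epsilon T$ of these slots are not $\mathcal L$-silent.

Removing $k$ given slots from $[t-T,t)$ leaves at most $k+1$ intervals. Applying Assumption 2 to each in turn, the probability that all remaining slots are $\mathcal L$-silent is at most $K_1^{k+1}\varphi^{T-k}$. Therefore

$$\mathbb P(T_{\mathcal L}>T)\le\sum_{k\le I\epsilon T}\binom TkK_1^{k+1}\varphi^{T-k}\le K_1u^{-I\epsilon T}\sum_{k=0}^T\binom Tk(K_1u)^k\varphi^{T-k}=K_1\chi^T.$$

It follows that $T_*<\infty$ almost surely, and that $Y=1+\sum_{\mathcal L\in\mathbb L}T_{\mathcal L}^K\rho_{\mathcal L}^{2T_{\mathcal L}}$ satisfies $\mathbb EY^r<\infty$. By stationarity, the law of $(T_*,Y)$ does not depend on $t$. Lemma 6 and dominated convergence give

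$$\limsup_{t\to\infty}\mathbb E\|P_t\|^r\le K^r\,\mathbb EY^r.$$

This bound is independent of $t_0$ and $P_{t_0}$.

**(b) implies (c).** Suppose $\rho_{\mathcal L}^{2r}\Phi_{\mathcal L}\ge1$, and write $\rho=\rho_{\mathcal L}\ge1$. Consider any causal coder and any $P_{t_0}>0$, and shift time so that $t_0=0$. Let $\xi\in\mathcal N_{\mathcal L}$ be a unit eigenvector whose eigenvalue has modulus $\rho$.

Let $\tau\in\{0,\dots,t\}$ be the largest number such that all slots in $[t-\tau,t)$ are $\mathcal L$-silent. Set $e_s=-CA^s\xi$ for $s<t-\tau$, and $e_s=0$ otherwise. This perturbation changes no measurement before time $t-\tau$, and no measurement of a sensor in $\mathcal L$. The other sensors deliver nothing during $[t-\tau,t)$. So the pair is hidden.

If $\rho>1$, the denominator in (6) is at most $K\rho^{2(t-\tau)}$, with $K$ independent of $t$ and $\tau$. Hence $\|P_t\|\ge\rho^{2\tau}/K$. We also have $\rho^{2r\tau}\ge(1-\rho^{-2r})\sum_{T=1}^\tau\rho^{2rT}$, and $\mathbb P(\tau\ge T)=\pi_{\mathcal L}(T)$ for $T\le t$. By (3),

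$$\mathbb E\|P_t\|^r\ge\frac{1-\rho^{-2r}}{K^r\kappa}\sum_{T=1}^t(\rho^{2r}\Phi_{\mathcal L})^T\ge\frac{1-\rho^{-2r}}{K^r\kappa}\,t.$$

This proves instability, and also the last assertion of the theorem.

If $\rho=1$, then $\Phi_{\mathcal L}=1$, so $\mathbb P(\tau=t)\ge1/\kappa$. Take $P_0=\varsigma\,\mathrm{Id}$. On the event $\tau=t$, all $e_s$ vanish and (6) gives $\|P_t\|\ge\varsigma$. Thus $\mathbb E\|P_t\|^r\ge\varsigma^r/\kappa$ for all $t$. Since $\varsigma$ is arbitrary, the supremum in Definition 4 is infinite. ∎

## Appendix D. Proof of Proposition 12

Take $t_0=0$ and $P_0=\varsigma\,\mathrm{Id}$ with $\varsigma>0$.

**(i)** Let $\xi$ be the first coordinate vector, and let $e_s=0$. Then $CA^s\xi\ne0$ only when $n$ divides $s$. The perturbation can therefore affect $z_s$ only when $s\bmod n\in\{0,\dots,L-1\}$.

There are $kL$ such slots in $[0,kn)$. With probability $q^{kL}$ all their packets are lost, and the pair is hidden. Lemma 7 gives

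$$\mathbb E\|P_{kn}\|\ge\varsigma\,(a^{2n}q^L)^k\ge\varsigma.$$

Since $\varsigma$ is arbitrary, the estimator is not $1$-stable.

**(ii)** For $\xi\in\mathbb R^n$, let

$$\bar g_t=\sum_{l\ge0}E_t\cdots E_{t-l+1}\,b_{t-l}\,CA^{t-l}\xi$$

be the response of the coder to the two-sided input $CA^t\xi$. The series converges because the coder is stable and $a>1$. Since $A^M=a^M\mathrm{Id}$, we have $\bar g_{t+M}=a^M\bar g_t$.

Choose $\xi\ne0$ solving the $n-1$ linear equations $c_t^\top\bar g_t=0$, $t=0,\dots,n-2$. Then $c_t^\top\bar g_t=0$ whenever $t\bmod M\in\{0,\dots,n-2\}$.

Let $\mathcal R_k$ be the space of coder states reachable at time $kM-1$ from $g_{-1}=0$. By periodicity these spaces increase with $k$, so they all lie in some $\mathcal R_{k_0}$. Again by periodicity, every partial sum of the series for $\bar g_{k_0M-1}$ lies in $\mathcal R_{k_0}$. Hence so does $\bar g_{k_0M-1}$.

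We can therefore choose $e_s$, vanishing for $s\ge k_0M$, such that the input $CA^s\xi+e_s$ drives the coder from $g_{-1}=0$ to $\bar g_{k_0M-1}$. From then on, its state equals $\bar g_t$.

For $k\ge k_0$, suppose that all packets in $[0,k_0M)$ are lost, as are all packets in $[k_0M,kM)$ whose residue modulo $M$ is outside $\{0,\dots,n-2\}$. This event has probability $q^{k_0M+(k-k_0)(M-n+1)}$. On it the pair is hidden, and the denominator in (6) does not depend on $k$. Thus, for some $c>0$,

$$\mathbb E\|P_{kM}\|\ge c\,\big(a^{2M}q^{M-n+1}\big)^k,$$

which tends to infinity. ∎
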